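# Strongly convergent Mann-type proximal point algorithms are anchored

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study all algorithms in which each iterate is a convex combination, with prescribed weights, of the starting point and the relaxed resolvent values computed so far. In an infinite-dimensional Hilbert space, such an algorithm converges strongly for every solvable maximal monotone inclusion if and only if it always converges weakly and its weights satisfy an explicit anchoring condition. The limit is then the projection of a fixed convex combination of the computed points, and the errors fail to be summable even for some strongly monotone linear operators. For steps bounded away from 0 and relaxation factors bounded away from 0 and 2, we give three conditions on the weights alone that imply strong convergence. They are also necessary when no resolvent evaluation is repeated.

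**Keywords:** maximal monotone operator, proximal point algorithm, Mann iteration, Halpern iteration, strong convergence

## 1. Introduction

In what follows, $H$ is an infinite-dimensional real Hilbert space and $A$ is a maximal monotone operator on $H$ with nonempty zero set $S$. We write $J_c=(I+cA)^{-1}$, and $P_C$ for the projection onto a closed convex set $C$. Given steps $c_n>0$ and relaxation factors $\rho_n\in(0,2]$, put
$$R_n=(1-\rho_n)I+\rho_nJ_{c_n}.$$
Each $R_n$ is nonexpansive, and its fixed point set is $S$.

The relaxed proximal point algorithm (RPPA) is
$$x_{n+1}=R_nx_n. \tag{1.1}$$
By the work of Rockafellar [1] and of Eckstein and Bertsekas [2], it converges weakly to a point of $S$ whenever
$$c_n\ge \bar c>0,\qquad 0<\delta\le\rho_n\le 2-\delta. \tag{1.2}$$
Güler [3] showed that the convergence need not be strong. Separate counterexamples are known for averaged mappings [4], alternating projections [5] and Cesàro means of resolvent iterates [6].

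The usual remedy goes back to Halpern [7]. One mixes in a fixed point $u$ of the space, the anchor, and obtains the contraction-proximal point algorithm (CPPA)
$$x_{n+1}=\lambda_nu+(1-\lambda_n)R_nx_n,\qquad \lambda_n\to0,\quad \sum_n\lambda_n=\infty; \tag{1.3}$$
see [8–11]. Wang and Wang [12] weakened the hypotheses on the parameters of both algorithms. In particular, they proved that (1.3) converges strongly to $P_Su$ if (1.2) holds, $\rho_n\le1$ and $c_{n+1}-c_n\to0$. Wang and Cui [13] removed the last hypothesis. The two conditions on $(\lambda_n)$ are sharp [7,14].

These results concern one recursion at a time. They leave open whether some other way of averaging could give strong convergence. We answer this question for the Mann-type proximal point algorithm (MPPA)
$$x_n=\sum_{k=-1}^{n-1}p_{n,k}\,r_k\quad(n\ge0),\qquad r_{-1}=u,\quad r_k=R_kx_k, \tag{1.4}$$
where $p_{n,k}\ge0$ and $\sum_kp_{n,k}=1$. Thus $x_0=u$. Earlier iterates may also enter the combination, since they have the same form. When $c_n=1$ and $\rho_n=2$, the mapping $R_n$ is an arbitrary nonexpansive self-mapping of $H$ with a fixed point, so (1.4) contains Mann's mean value process [15]. Sufficient conditions for weak convergence of such processes are given in [16,17].

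We call an algorithm *universally* strongly (weakly) convergent if it converges strongly (weakly) to a point of $S$ for every $A$ and every $u$.

To describe our criterion, read $p_{n,k}$ as the probability of a jump from $n$ to $k$. This defines a decreasing random walk that stops at $-1$. For $0\le K<M\le n$, let $Q_n(K,M)$ be the probability that the walk started at $n$ visits none of the states $K,\dots,M-1$. We call the weights **anchored** if
$$\inf_{M>K}\ \liminf_{n\to\infty}Q_n(K,M)>0\quad\text{for some }K. \tag{1.5}$$
The walk of the RPPA visits every state, so its weights are not anchored. The walk of the CPPA jumps to $-1$ from very high states, and its weights are anchored.

Our main result, Theorem 9, holds for all weights, all $c_n>0$ and all $\rho_n\in(0,2]$. It states that the MPPA is universally strongly convergent exactly when it is universally weakly convergent and anchored. The limit is then $P_Sw$, where $w$ is a convex combination of the $r_k$ whose coefficients depend only on the weights. Under (1.2), Theorems 11 and 12 replace the hypothesis of weak convergence by conditions on the weights; one of these conditions is necessary only if no resolvent evaluation is repeated. The negative part of the argument also applies to inertial algorithms (Theorem 7).

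Several ingredients come from earlier work. Markov chains were used to bound the residuals of Krasnosel'skiĭ–Mann iterations in [18]. Moving mass through successive coordinate planes is the device of Baillon [19] and Hundal [5]. Lemma 4 extends the standard one-step estimate for Halpern's iteration [9]. All coefficients in this article are prescribed in advance, so methods that compute them from the orbit, such as [20,21], are not covered.

## 2. Some lemmas

Standard facts on monotone operators can be found in [22]. For a sequence $(x_n)$ we always write
$$y_n=J_{c_n}x_n,\qquad d_n=x_n-y_n.$$
Then $d_n/c_n\in Ay_n$ and $R_nx_n=x_n-\rho_nd_n$.

**Lemma 1** (cf. [2]). *For $s\in S$ we have $\|d_n\|\le\|x_n-s\|$ and*
$$D_n(s):=\|x_n-s\|^2-\|R_nx_n-s\|^2\ge\rho_n(2-\rho_n)\|d_n\|^2 .$$
*In particular, the MPPA satisfies $\|r_n-s\|\le\|x_n-s\|\le\|u-s\|$.*

*Proof.* Monotonicity gives $\langle d_n,x_n-s\rangle\ge\|d_n\|^2$, which implies the first two claims. The last follows by induction. ∎

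**Lemma 2.** *Fix $A$, $u$ and real numbers $a_{n,k}$, and let*
$$x_n=u-\sum_{k=0}^{n-1}a_{n,k}d_k. \tag{2.1}$$
*Let $B:H\to H$ be monotone and continuous, with $\|Bx\|\le\ell(1+\|x\|)$. For each $n$, the vectors $x_n,y_n,d_n$ generated with $A+B$ tend to those generated with $A$ as $\ell\to0$, uniformly in $B$.*

*Proof.* The operator $A+B$ is maximal monotone. Its resolvent $J'_c$ satisfies $J_cx=J_c'(x+cBJ_cx)$, and so
$$\|J'_cx'-J_cx\|\le\|x'-x\|+c\ell(1+\|J_cx\|).$$
The claim follows by induction on $n$. ∎

Let $G(n,k)$ be the probability that the walk started at $n$ visits $k$. Thus $G$ is the inverse of the triangular matrix $I-(p_{n,k})$, and $G(n,n)=G(n,-1)=1$. For $-1\le k<M\le n$, let $q^M_{n,k}$ be the probability that $k$ is the first state below $M$ that the walk visits. Splitting according to the preceding state gives
$$q^M_{n,k}=\sum_{m=M}^nG(n,m)p_{m,k}=G(n,k)-\sum_{k<m<M}G(n,m)p_{m,k}. \tag{2.2}$$
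Moreover, $\sum_{k<M}q^M_{n,k}=1$ and $\sum_{k<K}q^M_{n,k}=Q_n(K,M)$. Sums over states start at $-1$ unless indicated otherwise.

**Lemma 3.** *Suppose that vectors or numbers satisfy $\xi_m=\sum_kp_{m,k}\xi_k+\zeta_m$ for all $m\ge M$. Then*
$$\xi_n=\sum_{k<M}q^M_{n,k}\xi_k+\sum_{m=M}^nG(n,m)\zeta_m\qquad(n\ge M).$$
*For real numbers, the same holds with $\le$ in both places.*

*Proof.* Conditioning on the first jump gives $q^M_{n,k}=p_{n,k}+\sum_{l\ge M}p_{n,l}q^M_{l,k}$, and $G(n,m)=\sum_lp_{n,l}G(l,m)$ for $m<n$. Now use induction on $n$. ∎

Applied to $r_m=\sum_kp_{m,k}r_k-\rho_md_m$, the lemma yields
$$x_n=\sum_{k<M}q^M_{n,k}r_k-\sum_{m=M}^{n-1}\rho_mG(n,m)d_m . \tag{2.3}$$
The case $M=0$ shows that the MPPA has the form (2.1), with $a_{n,k}=\rho_kG(n,k)$.

**Lemma 4.** *Let $z\in H$ and $0\le K\le M$. Suppose that, for all $m\ge M$,*
$$\tilde x_m=\sum_kp_{m,k}\tilde r_k,\qquad \|\tilde r_m-z\|^2\le\|\tilde x_m-z\|^2+\theta_m,\qquad\theta_m\ge0 .$$
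*Then, for $n\ge M$,*
$$\|\tilde x_n-z\|^2\le\sum_{K\le k<M}q^M_{n,k}\|\tilde r_k-z\|^2+\sum_{m=M}^nG(n,m)\Big(\theta_m+2\sum_{k<K}p_{m,k}\langle\tilde r_k-z,\tilde x_m-z\rangle\Big).$$

*Proof.* The inequality $\|a+b\|^2\le\|a\|^2+2\langle b,a+b\rangle$ and convexity give
$$\|\tilde x_m-z\|^2\le\sum_{k\ge K}p_{m,k}\|\tilde r_k-z\|^2+2\sum_{k<K}p_{m,k}\langle\tilde r_k-z,\tilde x_m-z\rangle .$$
Apply Lemma 3 with $\xi_k=0$ for $k<K$, $\xi_k=\|\tilde r_k-z\|^2$ for $K\le k<M$, and $\xi_k=\|\tilde x_k-z\|^2+\theta_k$ for $k\ge M$. ∎

By a diagonal argument, there is an infinite set $\mathcal N\subset\mathbb N$ along which $G(n,k)$ converges to some $g_k$ for every $k$. Fix such a set, and define
$$\nu_k=g_k-\sum_{m>k}g_mp_{m,k}\qquad(k\ge-1). \tag{2.4}$$
By (2.2), the limits $q^M_k=\lim_{n\in\mathcal N}q^M_{n,k}$ exist and decrease to $\nu_k$ as $M\to\infty$. Hence $\nu_k\ge0$ and $\sum_k\nu_k\le1$. Informally, $\nu_k$ is the probability of a jump from infinity directly to $k$. These numbers obey a zero–one law.

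**Lemma 5.** *If the weights are anchored, then $\sum_k\nu_k=1$. If $\lim_nG(n,k)$ exists for every $k$, then the weights are anchored if and only if some $\nu_k$ is positive.*

*Proof.* Take $K$ as in (1.5), and let $\eta>0$ be smaller than the infimum there. Given $M>K$, choose $L\ge M$ such that $Q_l(K,M)\ge\eta$ for all $l\ge L$. For $n\ge N>L$, conditioning on the first state below $N$ gives
$$Q_n(K,M)\ge\sum_{k<K}q^N_{n,k}+\eta\Big(1-\sum_{l<L}q^N_{n,l}\Big).$$
Let $n\to\infty$ in $\mathcal N$, and then $N\to\infty$. We obtain
$$\sum_{k<K}q^M_k\ge\sum_{k<K}\nu_k+\eta\Big(1-\sum_l\nu_l\Big).$$
Letting $M\to\infty$ proves the first claim. Under the hypothesis of the second, the left side of (1.5) equals $\sum_{k<K}\nu_k$. ∎

## 3. The linear proximal point algorithm

The counterexamples in [3–6] are each built for a particular recursion. We need a construction that works without detailed knowledge of the coefficients. Let $(x_n)$ be given by (2.1), with arbitrary real $a_{n,k}$, and let the algorithm return
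$$\hat x_n=u-\sum_{k=0}^{n-1}h_{n,k}d_k,\qquad h_{n,k}\ge0. \tag{3.1}$$
For $n\ge M$, put $\hat x^M_n=u-\sum_{k=0}^{M-1}h_{n,k}d_k$. This is what the output would be if all residuals from step $M$ on vanished. Let $\mathcal F$ be the class of convex functions on $H$ that have a Lipschitz gradient and attain their minimum.

**Theorem 6.** *Suppose that the algorithm has the following property:*

(F) *whenever $A=\nabla f$ with $f\in\mathcal F$, $\hat x_n\to z\in S$, and $\langle d_k,e\rangle\le0$ for all $k$, one has*
$$\sup_M\ \limsup_{n\to\infty}\langle\hat x_n^M,e\rangle\ge\langle z,e\rangle .$$

*Then there are $f\in\mathcal F$ and $u\in H$ for which $(\hat x_n)$ does not converge strongly to a minimizer of $f$.*

*Proof.* Suppose instead that $(\hat x_n)$ converges strongly to a minimizer for all $f\in\mathcal F$ and all $u$.

*Step 1: the columns of $(h_{n,k})$ are bounded.* Fix $k$ and a unit vector $u$, and take $f(x)=\frac\mu2\max\{\langle x,u\rangle,0\}^2$. Every $d_l$ is a nonnegative multiple of $u$. By Lemma 2 with $A=0$, we have $\langle y_k,u\rangle>0$ for small $\mu>0$, and hence $d_k\neq0$. Since $\langle\hat x_n,u\rangle\le1-h_{n,k}\|d_k\|$, it follows that $\sup_nh_{n,k}<\infty$.

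*Step 2: a chain of cones.* Let $(e_i)_{i\ge0}$ be orthonormal. For $0\le\varphi\le\pi/2$, define the closed convex cone
$$C(i,\varphi)=\Big\{\sum_{l\ge i}t_le_l\in H:\ t_l\ge0\ \text{for all }l,\quad t_{i+1}\cos\varphi\ge t_i\sin\varphi\Big\}.$$
These cones decrease as $\varphi$ grows, and $C(i,\pi/2)=C(i+1,0)$. For each $i$, divide $[0,\pi/2]$ into $2^{i+3}$ equal parts. List the cones at the division points as $C_0\supset C_1\supset\cdots$, and let $\varphi_j$ be the increment of the angle from $C_j$ to $C_{j+1}$. Then
$$\bigcap_jC_j=\{0\},\qquad \sum_j\varphi_j^2=\frac{\pi^2}{16},\qquad\prod_j\cos\varphi_j\ge1-\frac{\pi^2}{32}>\frac23 .$$
Any $z\in C_j$ can be moved into $C_{j+1}$ by a rotation of angle at most $\varphi_j$ in one coordinate plane. Hence there is a unit vector $e\in C_{j+1}$ with
$$\langle z,e\rangle\ge\|z\|\cos\varphi_j. \tag{3.2}$$

*Step 3: the induction.* Let $u=e_0$ and $\varepsilon_0=1$. We shall choose $\varepsilon_1,\varepsilon_2,\ldots>0$ in turn, and set
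$$f_j=\frac12\sum_{i=0}^j\varepsilon_i\operatorname{dist}(\cdot,C_i)^2,\qquad\nabla f_j=\sum_{i=0}^j\varepsilon_i(I-P_{C_i}).$$
The set of minimizers of $f_j$ is $C_j$, so the outputs for $f_j$ converge to some $z_j\in C_j$. Clearly $z_0=e_0$. Since $I-P_{C_i}$ takes its values in the polar cone of $C_i$, the residuals $d_k=c_k\nabla f_j(y_k)$ satisfy
$$\langle d_k,e\rangle\le0\qquad(e\in C_j). \tag{3.3}$$

Suppose that $f_j$ has been chosen and $\|z_j\|>1/2$. Pick $n_j\ge j$ such that $\|\hat x_{n_j}\|>1/2$ for $f_j$. By Lemma 2, there is $\ell_j\in(0,1]$ such that this inequality persists when any $B$ as in that lemma, with $\ell\le\ell_j$, is added to $\nabla f_j$.

Take $e\in C_{j+1}$ as in (3.2) for $z=z_j$, and put $\eta_j=2^{-j}/24$. By (3.3) and (F), there is $M$ such that, for $f_j$,
$$\limsup_n\langle\hat x^M_n,e\rangle\ge\|z_j\|\cos\varphi_j-\eta_j .$$
By Lemma 2 and Step 1, we can choose $0<\varepsilon_{j+1}\le2^{-j-1}\min_{i\le j}\ell_i$ so small that passing from $f_j$ to $f_{j+1}$ changes $\hat x_n^M$ by at most $\eta_j$, for all $n\ge M$ at once. For $f_{j+1}$, (3.3) and $h_{n,k}\ge0$ give $\langle\hat x_n,e\rangle\ge\langle\hat x_n^M,e\rangle$. Therefore
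$$\|z_{j+1}\|\ge\langle z_{j+1},e\rangle\ge\|z_j\|\cos\varphi_j-2\eta_j .$$
Combining these inequalities for the indices $0,\dots,j$ gives $\|z_{j+1}\|>2/3-1/6=1/2$, so the induction continues.

*Step 4: the limit function.* The function $f=\frac12\sum_{i\ge0}\varepsilon_i\operatorname{dist}(\cdot,C_i)^2$ belongs to $\mathcal F$, and its only minimizer is $0$. The operator $B=\nabla f-\nabla f_j$ is monotone and continuous, and $\|Bx\|\le\sum_{i>j}\varepsilon_i\|x\|\le\ell_j\|x\|$. Hence the outputs for $f$ satisfy $\|\hat x_{n_j}\|>1/2$ for every $j$. This contradicts our assumption. ∎

As a first application, a universally strongly convergent algorithm of this form cannot retain a fixed proportion of every step it has taken.

**Theorem 7.** *Suppose that, for some $C>0$,*
$$h_{n,k}\le C\liminf_{m\to\infty}h_{m,k}\qquad(0\le k<n).$$
*Then there are $f\in\mathcal F$ and $u\in H$ for which the sequence* (3.1) *does not converge strongly to a minimizer of $f$.*

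*Proof.* We check (F). Put $t_k=-\langle d_k,e\rangle\ge0$ and $s_k=\liminf_m(h_{m,k}t_k)$. Fatou's lemma gives $\sum_ks_k\le\langle z-u,e\rangle<\infty$. Hence $\langle\hat x_n-\hat x_n^M,e\rangle\le C\sum_{k\ge M}s_k$, and the right side tends to $0$ as $M\to\infty$. ∎

For example, consider the inertial algorithm [23]
$$x_n=\hat x_n+\alpha_n(\hat x_n-\hat x_{n-1}),\qquad\hat x_{n+1}=x_n-\rho_nd_n,\qquad \hat x_{-1}=\hat x_0=u,$$
with any $\alpha_n\ge0$ and any $\rho_n>0$, even $\rho_n>2$. Its coefficients $h_{n,k}$ are nondecreasing in $n$, and so are those of its Cesàro means. Thus no prescribed choice of these parameters and of the steps makes either sequence universally strongly convergent.

## 4. The Mann-type proximal point algorithm

We return to (1.4), with no restriction on $c_n>0$ or $\rho_n\in(0,2]$. For Halpern's iteration, it is well known that control of the weak cluster points leads to strong convergence (see [9]). The next result shows that (1.5) is all that is needed to pass from weak to strong convergence. Put
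$$w=\sum_{k\ge-1}\nu_kr_k. \tag{4.1}$$
For anchored weights this is a convex combination, by Lemma 5.

**Theorem 8.** *Let the weights be anchored. If a sequence generated by* (1.4) *converges weakly to $z\in S$, then it converges strongly, and $z=P_Sw$.*

*Proof.* Let $L=\limsup_n\|x_n-z\|^2$ and $\varepsilon>0$. By (1.5), there are $K$ and $\eta>0$ such that $\liminf_nQ_n(K,M)\ge\eta$ for all $M>K$. This remains true when $K$ is increased. By Lemma 1, we may therefore assume that $\|r_k-z\|^2\le L+\varepsilon$ for $k\ge K$.

Weak convergence provides $M>K$ such that $\langle r_k-z,x_m-z\rangle\le\varepsilon$ for all $k<K$ and $m\ge M$. Lemma 4, with $\theta_m=0$, and (2.2) give
$$\|x_n-z\|^2\le(1-Q_n(K,M))(L+\varepsilon)+2\varepsilon .$$
Thus $L\le(1-\eta)(L+\varepsilon)+2\varepsilon$. Since $\eta$ does not depend on $\varepsilon$, we conclude that $L=0$.

To identify $z$, apply Lemma 4 with an arbitrary $s\in S$ in place of $z$ and an arbitrary $K$. Let $n\to\infty$ in $\mathcal N$, and then $M\to\infty$. Using $x_m\to z$, (2.2) and Lemma 1, we obtain
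$$\|z-s\|^2\le\Big(1-\sum_{k<K}\nu_k\Big)\|u-s\|^2+2\sum_{k<K}\nu_k\langle r_k-s,z-s\rangle .$$
Letting $K\to\infty$ gives $\|z-s\|^2\le2\langle w-s,z-s\rangle$, which is equivalent to $\|w-z\|\le\|w-s\|$. ∎

We can now prove the main result.

**Theorem 9.** *The following statements about the MPPA are equivalent:*

(a) *it is universally strongly convergent;*

(b) *it is universally weakly convergent and its weights are anchored.*

*In this case its limit is $P_Sw$. If the weights are not anchored, then* (a) *already fails for some $A=\nabla f$ with $f\in\mathcal F$.*

*Proof.* In view of Theorem 8, only the last assertion needs proof. We use Theorem 6 with $\hat x_n=x_n$ and $h_{n,k}=\rho_kG(n,k)$. By (2.3),
$$\hat x_n^M=\sum_{k<M}q^M_{n,k}r_k .$$
Suppose that $x_n\to z\in S$. Lemma 1 gives, for $0\le K<M\le n$,
$$\|\hat x^M_n-z\|\le Q_n(K,M)\|u-z\|+\sup_{k\ge K}\|x_k-z\| .$$
Since (1.5) fails for every $K$, it follows that $\inf_M\liminf_n\|\hat x_n^M-z\|=0$. Hence (F) holds. ∎

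It follows that the familiar features of the CPPA, including its slow convergence, are shared by every universally strongly convergent MPPA.

**Corollary 10.** *Let the MPPA be universally strongly convergent. Then:*

(a) *$\lim_np_{n,k}=0$ for every $k$, and $\sum_np_{n,k}=\infty$ for at least one $k$;*

(b) *if the limit depends only on $S$ and $u$, it equals $P_Su$;*

(c) *$\sum_n\operatorname{dist}(x_n,S)=\infty$ whenever $w\notin S$. This happens for $A=\mu I$ and $u\ne0$ when $\mu>0$ is small enough.*

*Proof.* We first note a consequence of Lemmas 1 and 2. Let $C$ be a nonempty closed convex set and $A=\mu(I-P_C)$, so that $S=C$. Then the $r_k$ are bounded uniformly in $k$ and $\mu$, and each tends to $u$ as $\mu\to0$. In particular, $w\to u$.

(a) Take any subsequence along which $p_{n,k}\to\bar p_k$ for all $k$, and let $C=\{0\}$ and $u\neq 0$. Since $x_n\to0$ and $r_k\to0$, passing to the limit in (1.4) gives $\sum_k\bar p_kr_k=0$ for every $\mu>0$. Letting $\mu\to0$, we get $\sum_k\bar p_k=0$. This proves the first claim. If all columns were summable, (2.2) would give
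$$Q_n(K,M)\le\sum_{k<K}\sum_{m\ge M}p_{m,k}\to0\qquad(M\to\infty),$$
contrary to Theorem 9.

(b) For $A=\mu(I-P_C)$, the limit $P_Cw$ is independent of $\mu$ and tends to $P_Cu$ as $\mu\to0$.

(c) Let $z$ be the limit. By (2.3) and Lemma 1,
$$\Big\|z-\sum_{k<M}q_k^Mr_k\Big\|\le2\sum_{m\ge M}\operatorname{dist}(x_m,S).$$
As $M\to\infty$, the sum on the left tends to $w$, because $q^M_k\ge\nu_k$ and both families of weights add up to $1$. Thus summability forces $w=z\in S$. For $A=\mu I$, we have $w\to u\ne0$ as $\mu\to0$. ∎

## 5. Conditions on the weights

Theorem 9 still involves weak convergence. Under (1.2), we can replace it by conditions on the weights alone.

**Theorem 11.** *Suppose that* (1.2) *holds and that:*

(a) *$\lim_np_{n,k}=0$ for every $k$;*

(b) *$g_k=\lim_nG(n,k)$ exists for every $k$;*

(c) *$g_k>\sum_{m>k}g_mp_{m,k}$ for at least one $k\ge-1$.*

*Then the sequence generated by* (1.4) *converges strongly to $P_Sw$.*

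*Proof.* By Lemma 5, $\sum_k\nu_k=1$. Put $z=P_Sw$ and $\Lambda=\|u-z\|$; we may assume that $\Lambda>0$. All $x_n$ and $r_n$, and also $w$, lie in the closed ball of radius $\Lambda$ about $z$.

*Step 1: two bounds on the residuals.* For $s\in S$, convexity gives $\|r_m-s\|^2\le\sum_kp_{m,k}\|r_k-s\|^2-D_m(s)$. Lemma 3 with $M=0$ then yields
$$\sum_{m=0}^nG(n,m)D_m(s)\le\|u-s\|^2. \tag{5.1}$$
By Lemma 1 and (1.2), it follows that
$$\sum_{m=0}^nG(n,m)\|d_m\|^2\le\Lambda^2/\delta^2. \tag{5.2}$$
For $s,s'\in S$, we also have
$$2\rho_m|\langle d_m,s-s'\rangle|=|D_m(s)-D_m(s')|\le D_m(s)+D_m(s').$$
Hence (5.1) shows that every finite-dimensional subspace $E$ of $\operatorname{span}(S-S)$ satisfies
$$C_E:=\sup_n\sum_{m=0}^nG(n,m)\rho_m\|P_Ed_m\|<\infty. \tag{5.3}$$

*Step 2: a vanishing correction.* The early points $r_k$ may have different projections onto $S$. We shift them so that, in directions parallel to $S$, they all nearly agree with $w$.

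Given $\varepsilon>0$, choose $K\ge0$ with $\sum_{k<K}\nu_k\ge1-\varepsilon$. Put $\phi_k=r_k$ for $k<K$, and $\phi_m=\sum_{k<K}q^K_{m,k}r_k$ for $m\ge K$. Then $\phi_m=\sum_kp_{m,k}\phi_k$ for $m\ge K$. By (b), $\phi_m$ tends to $\bar w=\sum_{k<K}q^K_kr_k$. Since $q_k^K\ge\nu_k$, we have $\|\bar w-w\|\le2\varepsilon\Lambda$.

Let $V$ be the closure of $\operatorname{span}(S-S)$. Choose $E$ as in Step 1 such that
$$\|(P_V-P_E)(r_k-\bar w)\|\le\varepsilon\Lambda\qquad(k<K),$$
and define
$$b_m=P_E(\phi_m-\bar w),\qquad\tilde r_m=r_m-b_m,\qquad\tilde x_m=x_m-b_m .$$
Then $b_m\to0$, and all $\tilde r_m$ and $\tilde x_m$ lie within $3\Lambda$ of $z$. For $m\ge K$, we have $\tilde x_m=\sum_kp_{m,k}\tilde r_k$ and
$$\|\tilde r_m-z\|^2-\|\tilde x_m-z\|^2=-D_m(z)+2\rho_m\langle d_m,b_m\rangle\le\theta_m:=2\rho_m\|P_Ed_m\|\,\|b_m\| .$$

*Step 3: the inner products.* Let $k<K$, and let $s\in S$ with $\|s-z\|\le\Lambda$. Since $\tilde r_k=\bar w+(I-P_E)(r_k-\bar w)$ and $s-z\in V$,
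$$\begin{aligned}\langle\tilde r_k-z,s-z\rangle&=\langle w-z,s-z\rangle+\langle\bar w-w,s-z\rangle+\langle(P_V-P_E)(r_k-\bar w),s-z\rangle\\&\le3\varepsilon\Lambda^2 .\end{aligned}$$
If $m_i\to\infty$ and $d_{m_i}\to0$, every weak cluster point of $(\tilde x_{m_i})$ is such a point $s$. Indeed, $d_m/c_m\in Ay_m$ with $c_m\ge\bar c$, and the graph of $A$ is sequentially weak–strong closed.

Consequently, there are $\sigma>0$ and $M_0>K$ such that $\langle\tilde r_k-z,\tilde x_m-z\rangle\le4\varepsilon\Lambda^2$ whenever $k<K$, $m\ge M_0$ and $\|d_m\|\le\sigma$. It follows that
$$\langle\tilde r_k-z,\tilde x_m-z\rangle\le4\varepsilon\Lambda^2+\frac{9\Lambda^2}{\sigma^2}\|d_m\|^2\qquad(k<K,\ m\ge M_0). \tag{5.4}$$

*Step 4: conclusion.* Let $n\ge M\ge M_0$. Inserting (5.2)–(5.4) and (2.2) into Lemma 4, we obtain
$$\begin{aligned}\|\tilde x_n-z\|^2\le{}&9\Lambda^2(1-Q_n(K,M))+8\varepsilon\Lambda^2\\&+2C_E\sup_{m\ge M}\|b_m\|+\frac{18\Lambda^4}{\sigma^2\delta^2}\sup_{m\ge M}\sum_{k<K}p_{m,k}.\end{aligned}$$
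By (b), $\lim_nQ_n(K,M)\ge\sum_{k<K}\nu_k\ge1-\varepsilon$. The last two terms tend to $0$ as $M\to\infty$, by Step 2 and (a). Since $b_n\to0$, we conclude that $\limsup_n\|x_n-z\|^2\le17\varepsilon\Lambda^2$. As $\varepsilon$ is arbitrary, $x_n\to z$. ∎

A converse needs one restriction. If an algorithm computes the same point twice, weight can be moved between the two copies without changing the orbit. We call the MPPA *irredundant* if, for all $k\ne l$, there are $A$ and $u$ for which $y_k\ne y_l$.

For instance, this holds if $c_n\equiv c$ and $p_{n,n-1}>0$ for all $n$. In that case, for $A=\mu I$, the vector $y_n$ is $u$ times a polynomial of exact degree $n+1$ in $c\mu/(1+c\mu)$.

**Theorem 12.** *Let the MPPA be irredundant and let* (1.2) *hold. Then it is universally strongly convergent if and only if conditions* (a)–(c) *of Theorem 11 hold.*

*Proof.* Sufficiency is Theorem 11. Conversely, suppose that the MPPA is universally strongly convergent. Corollary 10 gives (a). Once (b) is known, Theorem 9 and Lemma 5 give (c). It remains to prove (b) for a fixed $k\ge0$. Write $v_m=d_m/c_m$.

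We first find an operator, a starting point, a zero $z$ and a number $\sigma>0$ such that
$$\langle v_k,y_k-z\rangle\ge\sigma,\qquad\langle v_k-v_m,y_k-y_m\rangle\ge\sigma\quad(m\ne k). \tag{5.5}$$
For $A=\mu I$, $u\neq0$ and small $\mu$, we have $y_k\ne0$ by Lemma 2, while $y_m\to0$. This gives (5.5) except for finitely many $m$. For each exceptional $m$, take an operator and a starting point with $y_k\ne y_m$. By Lemma 2, this persists when a small positive multiple of $I$ is added to the operator, and then $\langle v_k-v_m,y_k-y_m\rangle>0$.

Form the direct sum of these finitely many problems, on a space $H'$. The algorithm acts componentwise, and each inner product in (5.5) is a sum of nonnegative terms. Hence (5.5) holds on $H'$ for some $\sigma>0$.

Now choose $\tau>0$ with $2c_k\tau^2\le\sigma$. Let $t_m=0$ for $m\le k$, and $t_m=-\tau c_k\rho_kG(m,k)$ for $m>k$. In $H'\times\mathbb R$, define
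$$x'_m=(x_m,t_m),\qquad v'_k=(v_k,\tau),\qquad v_m'=(v_m,0)\ \ (m\neq k),\qquad y'_m=x_m'-c_mv_m' .$$
The last coordinate of each $y'_m$ lies in $[-2c_k\tau,0]$. By (5.5), the pairs $(y_m',v_m')$, together with $((z,0),0)$, form a monotone set. Extend this set to a maximal monotone operator, which then has a zero.

By (2.3) with $M=0$ and induction, $(x'_m)$ is the MPPA sequence of this operator started at $x_0'$. Since $H'\times\mathbb R$ is isometrically isomorphic to $H$, the sequence converges. Its last coordinate shows that $G(m,k)$ converges. ∎

As an application, we determine how fast the anchor of the CPPA may move.

**Corollary 13.** *Let* (1.2) *hold, and let $\lambda_n,\beta_n\in[0,1)$. The algorithm*
$$x_{n+1}=\lambda_nu_n+(1-\lambda_n)R_nx_n,\qquad u_{n+1}=(1-\beta_n)u_n+\beta_nR_nx_n,\qquad x_0=u_0=u,$$
*is universally strongly convergent if and only if*
$$\lambda_n\to0,\qquad\sum_n\lambda_n=\infty,\qquad\sum_n\beta_n<\infty .$$

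*Proof.* This is an MPPA. Its walk visits $m$ with probability $1-\lambda_m$ if it has visited $m+1$, and with probability $\beta_m$ if it has skipped $m+1$. Thus, for $0\le m<n$,
$$G(n,m)=\beta_m+(1-\lambda_m-\beta_m)G(n,m+1), \tag{5.6}$$
and
$$Q_n(K,M)=(1-G(n,M-1))\prod_{m=K}^{M-2}(1-\beta_m).$$
From (5.6) we get
$$1-\sum_{i\ge m}\lambda_i\le G(n,m)\le\prod_{i=m}^{n-1}(1-\lambda_i)+\sum_{i\ge m}\beta_i .$$
Hence the weights are anchored exactly when $\sum\lambda_n=\infty$ and $\sum\beta_n<\infty$.

Since $p_{n+1,-1}=\lambda_n\prod_{i<n}(1-\beta_i)$, necessity follows from Theorem 9 and Corollary 10(a).

For sufficiency, we check the conditions of Theorem 11. Condition (a) holds because $p_{n+1,k}\le\lambda_n$ for $k<n$. For $n'>n$, (5.6) gives
$$|G(n',m)-G(n,m)|\le\prod_{i=m}^{n-1}|1-\lambda_i-\beta_i|\to0\qquad(n\to\infty),$$
which proves (b). Lemma 5 then gives (c). ∎

For $\beta_n\equiv0$ this is the CPPA, with $G(n,m)\to0$ for every $m\ge0$ and $w=u$. By Lemma 3, adding errors $\zeta_m$ to its iterates changes $x_n$ by at most $\sum_{m=0}^nG(n,m)\|\zeta_m\|$, which tends to $0$ if the errors are summable. This also covers a starting point $x_0\ne u$. The strong convergence theorems [12, Theorems 8 and 9] are therefore special cases.

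**Abbreviations**

CPPA: contraction-proximal point algorithm; MPPA: Mann-type proximal point algorithm; RPPA: relaxed proximal point algorithm.
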